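\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\dd}{\,{\rm d}}

\title{Non-parametric Jensen-Shannon training:\\ proper Kernel GANs exist exactly up to dimension seven}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel GANs replace the discriminator of a Generative Adversarial Network by a ratio of kernel density estimates. Their objective approximates the Jensen-Shannon Divergence, but at a positive bandwidth it can prefer a wrong generator to the data distribution. We determine when some choice of kernel removes this defect. Call a kernel proper if the data distribution minimizes the objective, whatever the data and the bandwidth. We prove that a non-negative, bounded, square-integrable proper kernel on $\R^k$ exists if and only if $k\le 7$. For $k\ge 8$ every such kernel fails already on Gaussian data, with no assumption of symmetry or continuity. For $k\le 7$ we construct a proper kernel that is a probability density and a scale mixture of Gaussians. With this kernel and a positive regularizer, minimizers of the expected minibatch objective approach the data distribution at rate $n^{-1/2}$ in a kernel metric, at every fixed bandwidth.
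\end{abstract}

\section{INTRODUCTION}

A Generative Adversarial Network (GAN) fits a generator by playing it against a discriminator (Goodfellow et al.\ \cite{Goodfellow}). Against the best discriminator, the generator minimizes the Jensen-Shannon Divergence (JSD), whose only minimizer is the data distribution. That discriminator may, however, supply no gradient (Arjovsky and Bottou \cite{AB}). Sinn and Rawat \cite{SR} therefore replaced it by a ratio of kernel density estimates. They called the result a Kernel GAN, and proved that its objective converges to a regularized JSD as the sample grows and the bandwidth shrinks.

Training takes place at positive bandwidths, where the original justification of GANs can be lost. In Appendix A.4 of \cite{SR}, a generator that always outputs the mean image scores better than an ideal generator, and better than the value $-\log 4$ that is supposed to be the minimum. The design of kernels is the first open direction listed in that paper. The basic question is whether \emph{any} kernel density estimator makes the data distribution optimal at all bandwidths.

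\textbf{Our contributions.} The answer depends on the dimension $k$, and we find the exact threshold.
\begin{itemize}
\item First, for $k\ge 8$ no kernel works. In high dimension the failure is large: for every kernel there are data on which a generator with a single output beats the truth by a margin linear in $k$.
\item Second, for $k\le7$ there is a kernel that works for all data, all bandwidths and all values of the regularizer.
\item Finally, the same threshold governs the consistency of minibatch training at a fixed small bandwidth.
\end{itemize}

\textbf{Related work.} Generators trained with the Maximum Mean Discrepancy (MMD) \cite{Dziugaite,Gretton,Li} have the correct optimum for every characteristic kernel, but the MMD does not approximate the JSD.

The Kernel GAN objective is the Jensen gap of the functional $P\mapsto\int\log(K*P)\dd P$. Up to sign, this is the similarity-sensitive entropy of Leinster and Cobbold \cite{LC}; it is also the regularized entropy of Carrillo, Craig and Patacchini \cite{CCP}. Gallego et al.\ \cite{GAIT} conjectured a sufficient condition for concavity of the similarity-sensitive entropy. Miller \cite{Miller} refuted it with an 18-point example, and proved concavity for $e^{-|x|}$ on the real line. The latter result is the closest earlier work, and it answers our question for $k=1$. In this language, we show that some bounded convolution density on $\R^k$ has a concave entropy exactly when $k\le7$.

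The quadratic form on which our proofs rest is known in potential theory as \emph{weighted positivity}. Maz'ya showed that it holds for the biharmonic operator in dimensions $5,6,7$ and fails from dimension $8$ on; see \cite{Mazya}. Eilertsen studied it for ordinary differential operators \cite{E99} and for fractional Laplacians \cite{E00}, where he found a range of orders that fail in each dimension $k\ge8$. Related inequalities are due to Lieb \cite{Lieb} and to Chen and Siedentop \cite{CS}. So the number $8$ is familiar for the power laws $|x|^{-b}$, and our treatment of those uses the same Mellin transform method as \cite{E00}. Power laws are neither bounded nor square-integrable. The tasks here are to exclude all kernels above the threshold, and to construct a bounded density below it.

\textbf{Outline of this paper.} Section 2 states and discusses the results, and Section 3 lists what remains open. Appendix A.1 contains all proofs except that of the construction, which occupies Appendices A.2 and A.3.

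\section{THEORETICAL ANALYSIS}

\subsection{Preliminaries}

We use two assumptions on a function $K:\R^k\to[0,\infty)$ (\textbf{kernel}).
\begin{itemize}
\item[(A1)] $K$ is Borel measurable, bounded, square-integrable, and not almost everywhere zero.
\item[(A2)] $K$ is continuous, even, everywhere positive and strictly positive definite.
\end{itemize}
Assumption (A1) describes the non-negative kernels admitted in \cite{SR}. It includes every bounded probability density.

Let $\sigma>0$ (\textbf{bandwidth}) and $\varphi\ge0$ (\textbf{regularizer}). Put $K_\sigma(x)=\sigma^{-k}K(x/\sigma)$, and write $\kappa P=K_\sigma*P+\varphi$ for a probability measure $P$. For a data distribution $P$ and a generator distribution $Q$, define
\begin{equation}\label{J}
J_{\sigma,\varphi}(P,Q):=\int\log\frac{2\,\kappa P}{\kappa P+\kappa Q}\dd P+\int\log\frac{2\,\kappa Q}{\kappa P+\kappa Q}\dd Q ,
\end{equation}
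where $0/0$ is read as $1$. Both integrands are at most $\log2$, and $J_{\sigma,\varphi}(P,P)=0$. If $P_n$ and $Q_n$ are the empirical measures of the real and the generated sample, the Kernel GAN objective of \cite{SR} is exactly $J_{\sigma,\varphi}(P_n,Q_n)-\log4$.

We call $K$ \textbf{proper} if $J_{\sigma,\varphi}(P,Q)\ge0$ for all $P$, $Q$, $\sigma$ and $\varphi$. Our main result is the following.

\begin{theorem}\label{main}
There is a proper kernel on $\R^k$ satisfying {\rm(A1)} if and only if $k\le7$. For $k\le7$ it can be taken to be a radial, continuous probability density.
\end{theorem}

The threshold is the same if $\varphi$ is fixed at any one value. Indeed, if $P^\sigma$ denotes the image of $P$ under $x\mapsto\sigma x$, then
\begin{equation}\label{scale}
J_{\sigma,\varphi}(P^\sigma,Q^\sigma)=J_{1,\sigma^k\varphi}(P,Q),
\end{equation}
and our counterexamples persist whenever $\sigma^k\varphi$ is small.

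\subsection{Kernel GAN Training -- Theoretical Case}

Both directions go through a quadratic form on finite signed measures $c$:
\begin{equation}\label{S}
S_K[c]:=2\iint K(y)K(x-y)\dd c(x)\dd c(y)-\Big(\int K\dd c\Big)^2 .
\end{equation}
We identify integrable functions with measures. If $K$ is the fundamental solution of a symmetric operator $\mathcal L$, then formally $S_K[\mathcal Lg]=2\int Kg\,\mathcal Lg-g(0)^2$. This is the link with weighted positivity. Write
\[
\kappa_0=K_\sigma(0)+\varphi,\qquad d_\sigma(P,Q)=\sup_x|K_\sigma*(P-Q)(x)|,\qquad
{\rm MMD}^2(P,Q)=\int K_\sigma*(P-Q)\dd(P-Q).
\]

\begin{theorem}\label{criterion}
{\rm(i)} Suppose {\rm(A1)} holds and $S_K[c]<0$ for some $c\in L^1(\R^k)$. Then there are a Gaussian distribution $P$, a distribution $Q$ with a smooth density, and $\varphi_0>0$ such that $J_{1,\varphi}(P,Q)<0$ for all $\varphi\in[0,\varphi_0]$.

{\rm(ii)} Suppose {\rm(A2)} holds and $S_K[c]\ge0$ for all finitely supported $c$. Then $K$ is proper. Moreover, for $\varphi>0$ and all $P,Q,\sigma$,
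\begin{equation}\label{sandwich}
\frac{\varphi}{4\kappa_0^3}\,d_\sigma(P,Q)^2\ \le\ J_{\sigma,\varphi}(P,Q)\ \le\ \frac1\varphi\,{\rm MMD}^2(P,Q),
\end{equation}
and the derivative of $s\mapsto J_{\sigma,\varphi}(P,(1-s)P+sQ)$ on $[0,1]$ is at least $s\varphi\,d_\sigma(P,Q)^2/(2\kappa_0^3)$.
\end{theorem}

\subsection{Dimension Eight and Above}

\begin{theorem}\label{nogo}
Suppose $k\ge8$ and {\rm(A1)} holds. Then $S_K[c]<0$ for some $c\in L^1(\R^k)$. Consequently there is $\varphi_0>0$, depending only on $K$, such that whenever $\sigma^k\varphi\le\varphi_0$, some Gaussian distribution $P$ fails to minimize $J_{\sigma,\varphi}(P,\cdot)$.
\end{theorem}

For $\varphi=0$, the value used in the experiments of \cite{SR}, this covers every bandwidth. Mixtures of bandwidths, anisotropic kernels and asymmetric kernels are all included.

The proof has two ideas. Rearrangement reduces the problem to radial kernels, provided that the test function $c$ is radially decreasing. For even functions, (\ref S) is symmetric in $K$ and $c$. We can therefore use the biharmonic fundamental solution as a \emph{test function} against an unknown kernel, and its spherical averages turn out to have a fixed sign.

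The next theorem shows how large the failure becomes.

\begin{theorem}\label{collapse}
Suppose $k\ge2$ and {\rm(A1)} holds. For every $\sigma>0$ there is a distribution $P$ with a bounded density such that
\[
J_{\sigma,0}(P,\delta_0)\ \le\ \log(7k)-\frac k4\log\frac{27}{16}.
\]
\end{theorem}

For $k=784$, the dimension of MNIST, the right-hand side is below $-93$. Thus no change of kernel can exclude, for all data, a preference for complete mode collapse of the kind reported in \cite{SR}.

\subsection{Dimension Seven and Below}

The construction is guided by the following picture. The local decay exponent of a bounded density must travel from $0$ near the origin to at least $k$ far away. Among the power laws $|x|^{-b}$, the least favorable for (\ref S) is $b=k/2$. Its sign is governed by $\psi(1)+\psi(k/2)-2\psi(k/4)$, where $\psi$ is the digamma function. This number equals $-1/6$ for $k=8$. For $k=7$ it equals
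\begin{equation}\label{margin}
4\log2+\tfrac25-\pi=0.0309\ldots>0 .
\end{equation}
So in dimension seven we let the exponent change very slowly, and attach two exactly solvable kernels at the ends.

Let
\[
h(s)=\frac12\int_0^\infty v\,e^{-v/s-v^2/4}\dd v .
\]
For $T\ge1$, let $b_T(t)$ equal $1$ for $t\le0$, $1+5t/T$ for $0\le t\le T$, and $6$ for $t\ge T$. Define
\begin{equation}\label{KT}
m_T(s)=h(s)\,h(e^T/s)\exp\Big(-\int_0^{\log s}b_T(t)\dd t\Big),\qquad
K^T(x)=\int_0^\infty e^{-|x|^2/s^2}m_T(s)\,\frac{{\rm d}s}s .
\end{equation}

\begin{theorem}\label{exist}
For all sufficiently large $T$ and all $k\le7$, the kernel $K^T$ on $\R^k$ is integrable, satisfies {\rm(A1)-(A2)}, and has $S_{K^T}[c]>0$ for every non-zero, compactly supported finite signed measure $c$.
\end{theorem}

Normalize $K^T$ to have integral one. Its Fourier transform is positive, so $d_\sigma$ is a metric. By Theorem \ref{criterion}(ii), for $\varphi>0$ the data distribution is the unique minimizer at every bandwidth. Moreover, mixing any other $Q$ with a little of $P$ lowers the objective to first order, so there are no spurious stationary points in the convex set of distributions.

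The objective also keeps its original meaning. If $P$ and $Q$ have bounded densities, then $J_{\sigma,\varphi}(P,Q)\to2\,{\rm JSD}(P,Q)$ as first $\sigma\to0$ and then $\varphi\to0$. The first limit uses that $K_\sigma$ is an approximate identity in $L^1$, and the second uses dominated convergence. Annealing the bandwidth therefore deforms the objective towards the JSD without ever moving its minimizer.

\subsection{Kernel GAN Training -- Empirical Case}

Minibatch training with fresh, independent samples of size $n$ is a stochastic gradient method for
\[
L_n(Q):=\E\,J_{\sigma,\varphi}(P_n,Q_n).
\]
Let $\cQ$ be any family of generator distributions, and let $\hat Q_n\in\cQ$ satisfy $L_n(\hat Q_n)\le\inf_{\cQ}L_n+\varepsilon_n$.

\begin{theorem}\label{emp}
Fix $\sigma>0$ and $\varphi>0$.

{\rm(i)} Let $k\le7$, and let $K$ be the normalized kernel of Theorem \ref{exist}. If $P\in\cQ$, then
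\[
d_\sigma(P,\hat Q_n)^2\le\frac{8\kappa_0^4}{\varphi^2n}+\frac{4\kappa_0^3}{\varphi}\,\varepsilon_n .
\]

{\rm(ii)} Let $k\ge8$, let $K$ satisfy {\rm(A1)}, and let $\sigma^k\varphi\le\varphi_0$. There are a Gaussian $P$ and a distribution $Q$ such that $\liminf_nd_\sigma(P,\hat Q_n)>0$ whenever $P,Q\in\cQ$ and $\varepsilon_n\to0$.
\end{theorem}

Part (i) requires neither a density for $P$ nor a bound on the capacity of the generators.

\section{CONCLUSIONS}

A kernel density estimator can make the data distribution optimal for the Kernel GAN objective, at all bandwidths and for all data, exactly in dimensions one to seven. The negative half is a worst-case statement. It does not exclude good behavior for a given $P$ as $\sigma\to0$, or under a large regularizer. The positive half concerns distributions, and does not address local minima created by a particular network parameterization.

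Three questions remain open. 1) Our proof obtains $T$ by compactness, and an explicit value would be needed to try the kernel in practice. 2) The kernel $K^T$ decays like $|x|^{-8}$; we do not know how light the tails of a proper kernel on $\R^7$ can be. 3) For $k\ge8$, we do not know the exact range of $p$ for which a bounded proper kernel can lie in $L^p$.

\section*{A.1: Proofs}

For a radial function $K$ we write $K(r)$ for its value at radius $r$.

\paragraph{Proof of Theorem \ref{main}:} Combine Theorems \ref{criterion}, \ref{nogo} and \ref{exist}. Multiplying $K$ by a positive constant does not change the sign of $S_K$. \hfill$\square$

\paragraph{Proof of Theorem \ref{criterion}:}
(i) The form $S_K$ is continuous on $L^1$, so we may take $c\in C_c^\infty$. The function $z\mapsto S_K[c(\cdot+z)]$ is bounded and continuous. Its integral against $P=N(0,\delta^2I)$ is therefore negative for small $\delta$. Let $p$ be the density of $P$, and let $w=K*p$, which is smooth and positive. For bounded $f$ put $Wf=K*(fp)/w$. Then $W1=1$ and $\|Wf\|_\infty\le\|f\|_\infty$.

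Define the bounded smooth functions $g=cw/p$ and $g^\dagger(y)=\int K(x-y)c(x)\dd x$. With inner products in $L^2(P)$, Fubini's theorem gives $\langle g,Wf\rangle=\langle g^\dagger,f\rangle$ and
\[
2\langle g,g^\dagger\rangle-\|g^\dagger\|^2=\int S_K[c(\cdot+z)]\dd P(z)<0 .
\]
Hence $f=g-g^\dagger$ has $\|f\|>\|g\|$. Since $\|f\|^2=\langle g,f-Wf\rangle\le\|g\|\,\|f-Wf\|$, we get $\|f-Wf\|>\|f\|$. Subtracting the mean of $f$ preserves this inequality, so assume $\int f\dd P=0$. For $Q=(1+\epsilon f)P$,
\begin{align*}
J_{1,0}(P,Q)&=\int\big[(1+\epsilon f)\log(1+\epsilon Wf)-(2+\epsilon f)\log(1+\tfrac\epsilon2Wf)\big]\dd P\\
&=\tfrac{\epsilon^2}4\big(\|f\|^2-\|f-Wf\|^2\big)+O(\epsilon^3).
\end{align*}
Fix a small $\epsilon$ for which this is negative. The ratio $\kappa Q/\kappa P$ lies between $1\pm\epsilon\|f\|_\infty$ for every $\varphi$. By bounded convergence, $J_{1,\varphi}(P,Q)<0$ for all small $\varphi$.

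(ii) Put $\Phi(M)=\int\log\kappa M\dd M$, $D=Q-P$ and $\phi(t)=\Phi(P+tD)$. First let $P$ and $Q$ be supported on distinct points $x_1,\ldots,x_N$, some of which may carry no mass. Then
\begin{equation}\label{gap}
J_{\sigma,\varphi}(P,Q)=\phi(0)+\phi(1)-2\phi(\tfrac12)=\int_0^1\min(t,1-t)\,\phi''(t)\dd t .
\end{equation}
The matrix $A_{ij}=K_\sigma(x_i-x_j)+\varphi$ is positive definite. Let $M=P+tD$, $u_i=(AD)_i/(AM)_i$ and $c=A^{-1}u$. Differentiating, and using $D^\top u=c^\top AD=\sum_ic_i(AM)_i(Ac)_i$, we obtain
\[
\phi''(t)=2D^\top u-\sum_lM_lu_l^2=\sum_lM_l\Big[2\sum_{i,j}c_ic_jA_{il}A_{ij}-\Big(\sum_ic_iA_{il}\Big)^2\Big].
\]
The bracket equals
\[
S_{K_\sigma}\Big[\sum_ic_i\delta_{x_i-x_l}\Big]+2\varphi\sum_{i,j}c_ic_jK_\sigma(x_i-x_j)+\varphi^2\Big(\sum_ic_i\Big)^2 .
\]
Therefore $\phi''\ge\varphi\,c^\top Ac$. Let $\varphi>0$. By Cauchy-Schwarz, $(AD)_i^2\le\kappa_0^2u_i^2\le\kappa_0^3\,c^\top Ac$. Any point can be included among the $x_i$, so $\phi''\ge\varphi\kappa_0^{-3}d_\sigma(P,Q)^2$. In the other direction,
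\[
\phi''\le2c^\top AD\le2(\phi''/\varphi)^{1/2}\,{\rm MMD}(P,Q),
\]
so $\phi''\le4\,{\rm MMD}^2(P,Q)/\varphi$. Now (\ref{gap}) gives (\ref{sandwich}).

A continuous positive definite function is bounded and uniformly continuous. Weak convergence of probability measures thus implies uniform convergence of their convolutions with $K_\sigma$. For $\varphi>0$, all three terms of (\ref{sandwich}) are therefore weakly continuous, and (\ref{sandwich}) extends to all $P,Q$. Since the integrands in (\ref J) are bounded above, Fatou's lemma gives $J_{\sigma,0}\ge\limsup_{\varphi\to0}J_{\sigma,\varphi}\ge0$.

Finally, for $\varphi>0$ and general $P,Q$ the function $\phi$ is smooth. Applying (\ref{sandwich}) to the pair $P+(t\pm\epsilon)D$ gives $\phi''\ge\varphi\kappa_0^{-3}d_\sigma(P,Q)^2$ again. The derivative in the statement is $\phi'(s)-\phi'(s/2)$. \hfill$\square$

\paragraph{Proof of Theorem \ref{nogo}:}
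Let $f^*$ denote the symmetric decreasing rearrangement of a non-negative function $f$ whose level sets $\{f>\lambda\}$, $\lambda>0$, have finite measure. We use two standard facts. Riesz's inequality \cite[Theorem 3.7]{LL} says that $\iint f_1(x)f_2(x-y)f_3(y)\dd x\dd y$ does not decrease when each $f_i$ is replaced by $f_i^*$. Ryff's theorem \cite[Chapter 2, \S7]{BS} gives a measurable function $\varrho$ on $\{K>0\}$, with the same distribution as $|x|$ on $\{K^*>0\}$, such that $K=K^*(\varrho)$ almost everywhere on $\{K>0\}$.

Let $u\ge0$ be radial, non-increasing and integrable. Put $c=u(\varrho)$ on $\{K>0\}$ and $c=0$ elsewhere. Then $c^*\le u$, $(Kc)^*=K^*u$ and $\int Kc=\int K^*u$. By Riesz's inequality, $S_K[c]\le S_{K^*}[u]$. So we may assume $K=K^*$, and must find such a $u$ with $S_K[u]<0$.

For $k/2<b<k$ let $u_b=|x|^{-b}$. By (A1), $\int Ku_b<\infty$ and $K*u_b$ is bounded. Monotone convergence for the truncations of $u_b$ to large balls shows that it suffices to prove $S_K[u_b]<0$ for one such $b$. Exchanging the two factors of the convolution and symmetrizing gives
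\begin{align}
S_K[u_b]&=\iint\frac{K(x)}{|x|^b}\frac{K(y)}{|y|^b}\Big[\frac{|x|^b+|y|^b}{|x-y|^b}-1\Big]\dd x\dd y\nonumber\\
&=|\mathbb S^{k-1}|^2\iint f_b(t)f_b(t')\rho_b(t-t')\dd t\dd t'.\label{swap}
\end{align}
Here $f_b(t)=e^{(k-b)t}K(e^t)\ge0$ and $\rho_b(t)=(1+q^b)I_b(q)-1$, where $q=e^{-|t|}$ and $I_b(q)$ is the mean of $|x|^{-b}$ over a sphere of radius $q$ centered at a unit vector.

The function $|x|^{4-k}$ is biharmonic away from the origin, and its Laplacian is $2(4-k)|x|^{2-k}$. The mean of a biharmonic function $v$ over a sphere of radius $q$ is the value of $v+q^2\Delta v/(2k)$ at the center. Hence, for $k\ge8$ and $0<q<1$,
\begin{equation}\label{key}
\rho_{k-4}=(1+q^{k-4})\Big(1-\frac{k-4}kq^2\Big)-1\le(1+q^4)\Big(1-\frac{q^2}2\Big)-1=-\frac{q^2}2(1-q^2)^2<0 .
\end{equation}
If $k>8$, then $b=k-4$ is allowed, and (\ref{swap}) is negative.

If $k=8$, let $b\downarrow4$. We have $f_4\in L^2(\R)$ because $K\in L^2$. For $4\le b\le5$, the function $f_b$ is dominated by $f_4$ on $t\ge0$ and by $\|K\|_\infty e^{3t}$ on $t<0$. So $f_b\to f_4$ in $L^2$. In the same range $|\rho_b|\le Cq$, because $I_b$ is bounded (as $b\le5<7$) and $I_b=1+O(q)$. So $\rho_b\to\rho_4$ in $L^1$. By Young's inequality, (\ref{swap}) converges to the corresponding integral for $b=4$, which is negative by (\ref{key}).

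The last assertion of the theorem follows from Theorem \ref{criterion}(i) and (\ref{scale}). \hfill$\square$

\paragraph{Proof of Theorem \ref{collapse}:}
By (\ref{scale}), take $\sigma=1$. Let $r(\lambda)$ be the radius of a ball with the volume of $\{K>\lambda\}$. By Chebyshev's inequality, $H=\sup_\lambda\lambda\,r(\lambda)^{k/2}$ is finite. It is positive, and $K^*(x)\le H|x|^{-k/2}$. Choose $\lambda$ with $\lambda\,r(\lambda)^{k/2}\ge(4\sqrt3/7)H$, and let $P$ be uniform on $\{K>\lambda\}$. On this set $K*\delta_0>\lambda$. The inequalities of Jensen and Riesz give
\[
J_{1,0}(P,\delta_0)\le\log\Big(\frac4\lambda\int K*P\dd P\Big)\le\log\Big(\frac7{\sqrt3}\,\E|U-V|^{-k/2}\Big),
\]
where $U,V$ are independent and uniform on the unit ball. Two unit balls with centers at distance $t$ intersect inside a ball of radius $(1-t^2/4)^{1/2}$. Since $t(1-t^2/4)\le4/3^{3/2}$,
\[
\E|U-V|^{-k/2}\le k\int_0^2t^{k/2-1}(1-t^2/4)^{k/2}\dd t\le\frac{4k}3\Big(\frac4{3^{3/2}}\Big)^{k/2-1}=\sqrt3\,k\Big(\frac{16}{27}\Big)^{k/4}.
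\]
This proves the bound. \hfill$\square$

\paragraph{Proof of Theorem \ref{emp}:}
(i) By (\ref{sandwich}) and Jensen's inequality, $L_n(Q)\ge\varphi\,d_\sigma(P,Q)^2/(4\kappa_0^3)$ for every $Q$. Two independent samples from $P$ have expected squared MMD at most $2\kappa_0/n$, so $L_n(P)\le2\kappa_0/(\varphi n)$. Now use $L_n(\hat Q_n)\le L_n(P)+\varepsilon_n$.

(ii) By Theorem \ref{nogo}, choose a Gaussian $P$ and a $Q$ with $J_{\sigma,\varphi}(P,Q)<0$. The function $\log(2u/(u+v))$ is Lipschitz on $[\varphi,\infty)^2$ and vanishes for $u=v$. Hence $|J_{\sigma,\varphi}(P,Q')|\le Cd_\sigma(P,Q')$ for all $Q'$. At each sample point, the kernel estimates have expected error $O(n^{-1/2})$, with a constant depending only on $\sup K_\sigma$. Hence $|L_n(Q')-J_{\sigma,\varphi}(P,Q')|\le Cn^{-1/2}$ uniformly in $Q'$. It follows that $\limsup_nJ_{\sigma,\varphi}(P,\hat Q_n)\le J_{\sigma,\varphi}(P,Q)<0$, which gives the claim. \hfill$\square$

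\section*{A.2: Three model kernels}

From now on we work in $\R^7$. We write $\hat f(\xi)=\int e^{-ix\cdot\xi}f(x)\dd x$, and $H^s$, $\dot H^s$ for the inhomogeneous and homogeneous Sobolev spaces. For a positive, positive definite kernel $K$, put $\langle c,c'\rangle_K=\iint K(x-y)\dd c(x)\dd c'(y)$ and
\[
R_K[c]:=S_K[c/K]=2\langle c/K,c\rangle_K-\Big(\int{\rm d}c\Big)^2 .
\]
Fix a smooth radial $\chi\ge0$, supported in $\{1/2\le|x|\le2\}$, such that the functions $\chi_j=\chi(2^{-j}\cdot)$, $j\in\mathbb Z$, sum to one away from the origin. Put $\zeta_j=\chi_j$ for $j\ge1$ and $\zeta_0=1-\sum_{j\ge1}\chi_j$. Define
\[
\dot E_K[c]=\sum_{j\in\mathbb Z}\frac{\|\chi_jc\|_K^2}{K(2^j)},\qquad E_K[c]=\sum_{j\ge0}\frac{\|\zeta_jc\|_K^2}{K(2^j)} .
\]
The forms $R_K$, $\dot E_K$ and $E_K$ are unchanged when $K$ is multiplied by a positive constant.

All kernels below are Gaussian mixtures with some weight $m$:
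\begin{equation}\label{mix}
K(x)=\int_0^\infty e^{-|x|^2/s^2}m(s)\frac{{\rm d}s}s,\qquad\hat K(\xi)=\pi^{7/2}\int_0^\infty e^{-s^2|\xi|^2/4}s^7m(s)\frac{{\rm d}s}s .
\end{equation}
Differentiation under the integral gives
\begin{equation}\label{symbol}
|\partial^\alpha K(x)|\le C_\alpha|x|^{-|\alpha|}K(x/2),\qquad|\nabla\hat K(\xi)|\le C|\xi|^{-1}\hat K(\xi/2).
\end{equation}
The function $h$ increases to $1$, and $h(s)\sim s^2/2$ as $s\to0$. Inserting its definition and substituting $1/s=vt$ shows that
\begin{equation}\label{hid}
\int_0^\infty e^{-r^2/s^2}\frac{h(s)}{s^2}\dd s=\frac{\sqrt\pi}8\int_0^\infty\big(\tfrac14+t+r^2t^2\big)^{-3/2}\dd t=\frac{\sqrt\pi}{2(1+r)} .
\end{equation}
Up to constant factors, our three models are therefore:
\begin{itemize}
\item[(a)] $m(s)=s^{-b}$ with $1\le b\le6$, for which $K(x)=|x|^{-b}$;
\item[(b)] $m(s)=s^{-6}h(2/(\lambda s))$ with $\lambda>0$, for which $\hat K(\xi)=1/(\lambda+|\xi|)$;
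\item[(c)] $m(s)=h(s)/s$, for which $K(x)=1/(1+|x|)$.
\end{itemize}

\begin{lemma}\label{models}
There is $\gamma>0$, independent of $b$ and $\lambda$, with the following properties. In cases {\rm(a)} and {\rm(b)}, $R_K[c]\ge\gamma\dot E_K[c]$ for $c\in C_c^\infty(\R^7\setminus\{0\})$. In case {\rm(c)}, $R_K[c]\ge\gamma E_K[c]$ for all compactly supported finite signed measures $c$.
\end{lemma}

\paragraph{Proof:}
We use the following multiplier bound.
\begin{itemize}
\item[(H)] If $|\partial^\alpha f(x)|\le|x|^{-|\alpha|}$ for $|\alpha|\le3$, then multiplication by $f$ has norm at most $C$ on $\dot H^s(\R^7)$ for all $|s|\le3$.
\end{itemize}
For $s=3$ this follows from Leibniz's rule and Hardy's inequalities $\||x|^{-j}g\|_2\le C\|\nabla^jg\|_2$, which hold for $j<7/2$. Duality and interpolation give the other values of $s$.

\emph{Case (a).} Let $Y$ be a spherical harmonic of degree $\ell$, let $|\theta|=1$, and let $0<{\rm Re}\,z<b$. The formula for the Fourier transform of homogeneous functions \cite[Chapter IV, \S4]{SW}, applied twice, gives the classical identity
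\[
\int|\theta-y|^{-b}|y|^{z-7}Y(y/|y|)\dd y=\Lambda_\ell(z)Y(\theta),\qquad
\Lambda_\ell(z)=\pi^{7/2}\frac{\Gamma(\frac{7-b}2)}{\Gamma(\frac b2)}\,\frac{\Gamma(\frac{\ell+z}2)\Gamma(\frac{\ell+b-z}2)}{\Gamma(\frac{\ell+7-z}2)\Gamma(\frac{\ell+7-b+z}2)} .
\]
Expand $|x|^7c(x)$ in spherical harmonics and take the Fourier transform in $\log|x|$, with frequency $\tau$. The form $\||x|^{b/2}c\|_K^2$ becomes multiplication by $\Lambda_\ell(b/2+i\tau)>0$. The kernel of $R_K$ is the sum of $|x|^b|x-y|^{-b}-{\bf1}_{|y|<|x|}$ and its transpose. Each summand is an integrable convolution kernel in the logarithmic variable. The indicator contributes $-|\mathbb S^6|/z$ for $\ell=0$, which is purely imaginary at $z=i\tau$, and nothing for $\ell\ge1$. So $R_K$ becomes multiplication by $2\,{\rm Re}\,\Lambda_\ell(i\tau)$.

We claim that
\begin{equation}\label{ratio}
{\rm Re}\,\Lambda_\ell(i\tau)\ge\gamma_1\Lambda_\ell(b/2+i\tau)
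\end{equation}
with $\gamma_1>0$ independent of $\ell$, $\tau\ne0$ and $b$. By symmetry let $\tau=2y>0$. Put $l=\ell/2$ and $\beta(t)=\arctan(y/t)$, with $\beta(0)=\pi/2$. Euler's product for $\Gamma$ shows that $\Lambda_\ell(i\tau)=|\Lambda_\ell(i\tau)|e^{-i\Theta}$, where
\[
\Theta=\sum_{n\ge0}\Big[\beta(n+l)-\beta\big(n+l+\tfrac b2\big)-\beta\big(n+l+\tfrac{7-b}2\big)+\beta\big(n+l+\tfrac72\big)\Big].
\]
Since $\beta$ is convex, $\Theta\ge0$, and $\Theta$ is largest at $b=7/2$. Let $N(t)$ count the integers in $[0,t]$, with $N(t)=0$ for $t<0$. Put
\[
\nu(t)=2N(t-\tfrac74)-N(t-1)-N(t-\tfrac72).
\]
Using $-\beta'(t)=y/(t^2+y^2)$ in the series for $b=7/2$, we get
\[
\Theta\le\int_0^\infty\frac{y\,(1-\nu(t))}{(t+l)^2+y^2}\dd t\le\frac\pi2-\int_0^\infty\frac{y\,\nu(t)}{(t+l)^2+y^2}\dd t .
\]
On the consecutive intervals with endpoints $0,1,\frac74,2,\frac{11}4,3,\frac72$, the function $\nu$ takes the values $0,-1,1,0,2,1$. It has period one on $[\frac52,\infty)$. So $\nu\le0$ before $\frac74$ and $\nu\ge0$ afterwards. The function $t^2/((t+l)^2+y^2)$ is increasing in $t$. Therefore
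\begin{equation}\label{angle}
\frac\pi2-\Theta\ \ge\ \frac{y\,(7/4)^2}{(7/4+l)^2+y^2}\int_0^\infty\frac{\nu(t)}{t^2}\dd t .
\end{equation}
The last integral equals
\[
\sum_{n\ge0}\Big(\frac2{n+7/4}-\frac1{n+1}-\frac1{n+7/2}\Big)=\psi(1)+\psi(\tfrac72)-2\psi(\tfrac74).
\]
Since $\psi(\frac72)-\psi(1)=\frac{46}{15}-2\log2$ and $\psi(\frac74)-\psi(1)=\frac43+\frac\pi2-3\log2$, this is the positive number (\ref{margin}).

Thus ${\rm Re}\,\Lambda_\ell(i\tau)>0$. It stays bounded away from zero as $\tau\to0$. For $\ell\ge1$ this holds because $\Lambda_\ell(0)>0$. For $\ell=0$ it follows from (\ref{angle}), because $|\Lambda_0(i\tau)|$ is of order $1/\tau$. By Stirling's formula, $\Lambda_\ell(i\tau)/\Lambda_\ell(b/2+i\tau)\to1$ as $\ell+|\tau|\to\infty$. These statements are uniform in $b\in[1,6]$, so compactness gives (\ref{ratio}).

We have shown $R_K[c]\ge2\gamma_1\||x|^{b/2}c\|_K^2$. The norm $\|\cdot\|_K$ is a multiple of the $\dot H^{(b-7)/2}$ norm. Apply (H) to $f=\sum_j\pm2^{jb/2}|x|^{-b/2}\chi_j$ and average over independent signs. This gives $\dot E_K[c]\le C\||x|^{b/2}c\|_K^2$, as required.

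\emph{Case (b).} Here $K(r)$ is comparable to $m(r)$, so $K(r/2)\le CK(r)$ uniformly in $\lambda$. Normalize $K$ to be the fundamental solution of $\mathcal L=\lambda+\sqrt{-\Delta}$, and let $g=K*(c/K)$. Then $g$ lies in every $H^s$, and $\mathcal Lg=c/K$. The singular integral formula for $\sqrt{-\Delta}$ gives, with an absolute constant $A>0$,
\[
2g\,\mathcal Lg-\mathcal L(g^2)=V,\qquad V(x):=\lambda g(x)^2+A\int\frac{(g(x)-g(y))^2}{|x-y|^8}\dd y .
\]
Since $\int K\mathcal L(g^2)=g(0)^2$, we obtain $R_K[c]=\int KV$.

The norm dual to $\|\cdot\|_K$ is $\|f\|_{\mathcal L}=(\int f\mathcal Lf)^{1/2}$. Let $\Omega_j=\{2^{j-1}\le|x|\le2^{j+1}\}$. For a test function $f$, put $f_j=f\chi_jK/K(2^j)$. By (\ref{symbol}) and (H) with $s=0$ and $s=\frac12$, we have $\|f_j\|_{\mathcal L}\le C\|f\|_{\mathcal L}$. Moreover,
\[
\frac1{K(2^j)}\int f\chi_jc=\int f_j\,\mathcal Lg=\lambda\int f_jg+\frac A2\iint\frac{(f_j(x)-f_j(y))(g(x)-g(y))}{|x-y|^8}\dd x\dd y .
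\]
Only pairs with a point in $\Omega_j$ contribute to the double integral. By Cauchy-Schwarz, the right-hand side is at most $\|f_j\|_{\mathcal L}(\int_{\Omega_j}V)^{1/2}$. Hence $\|\chi_jc\|_K^2/K(2^j)\le C\int_{\Omega_j}KV$. Sum over $j$.

\emph{Case (c).} With $K=1/(1+|x|)$, the kernel of $R_K$ is $K(x-y)B(x,y)$, where $B(x,y)=1+|x|+|y|-|x-y|$. Put $c^0=c-(\int{\rm d}c)\delta_0$. The Fourier representation of $|x|$ gives, with an absolute constant $A'>0$,
\[
\iint B\dd c\dd c=\Big(\int{\rm d}c\Big)^2+A'\|c^0\|_{\dot H^{-4}}^2 .
\]
A finite sum $f=\sum_jt_j2^{j/2}\zeta_j$ has $f(0)=t_0$ and $\|\Delta^2f\|_2^2\le C\sum_jt_j^2$, by scaling and bounded overlap. Writing $\int f\dd c=f(0)\int{\rm d}c+\int f\dd c^0$ and optimizing over the $t_j$, we get
\[
\sum_j2^j\Big(\int\zeta_j\dd c\Big)^2\le C\iint B\dd c\dd c .
\]
So $B(x,y)-\gamma\sum_j(1+2^j)\zeta_j(x)\zeta_j(y)$ is positive semidefinite for small $\gamma$. By the Schur product theorem, so is its product with $K(x-y)$. That product is the kernel of $R_K-\gamma E_K$. \hfill$\square$

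\section*{A.3: Proof of Theorem \ref{exist}}

We prove positivity on each window of finitely many dyadic scales by comparison with the models. We then join the windows by a discrete form of the IMS localization formula \cite{CFKS}. Write $K=K^T$. Constants, including those implicit in $\asymp$, do not depend on $T$.

\paragraph{Uniform estimates.}
We have $m_T\asymp\mu$, where $\mu(1)=1$ and the logarithmic slope ${\rm d}\log\mu/{\rm d}\log s$ equals $1$ on $(0,1)$, equals $-b_T(\log s)\in[-6,-1]$ on $(1,e^T)$, and equals $-8$ on $(e^T,\infty)$. Put $\bar\mu(s)=s^7\mu(s)$. Splitting the integrals (\ref{mix}) at $s=r$ gives
\begin{equation}\label{size}
K(r)\asymp\mu(\max(r,1)),\qquad\hat K(1/r)\asymp\bar\mu(\min(r,e^T)).
\end{equation}
In particular, $K(r/2)\le CK(r)$ for all $r$, and $K(r')\le C(r/r')K(r)$ for $1\le r\le r'$.

For each fixed $T$, the kernel $K$ is a bounded Gaussian mixture that decays like $|x|^{-8}$. It is thus integrable and satisfies (A1)-(A2) on $\R^k$ for every $k\le7$. A measure on $\R^k$ is also a measure on $\R^7$, and $S_K[c]=R_K[Kc]$. So it suffices to show that $R_K$ dominates a positive multiple of $E_K$ on $\R^7$.

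For $r\ge1$, define the rescaled kernel and its normalized Fourier transform by
\[
G(x)=K(rx)/K(r),\qquad a=\hat G(1),\qquad\omega=\hat G/a .
\]
By (\ref{size}), $a\asymp\max(1,re^{-T})$. The weight $\omega$ is radial and non-increasing, with $\omega(1)=1$. By (\ref{symbol}) and (\ref{size}), uniformly in $r$,
\begin{equation}\label{weight}
\omega(\rho)\le C(\rho'/\rho)^8\omega(\rho')\ \ (\rho\le\rho'),\qquad\omega(\rho)\le C\rho^{-6}\ \ (\rho\le1),\qquad|\nabla\omega(\xi)|\le C\frac{\omega(\xi)}{|\xi|}.
\end{equation}
Let $\|c\|_\omega^2=(2\pi)^{-7}\int\omega|\hat c|^2=a^{-1}\|c\|_G^2$, with inner product $\langle\cdot,\cdot\rangle_\omega$.

\begin{lemma}\label{mult}
Let $\Omega$ be a compact subset of a bounded open set $U$. Let $\omega$ be radial and non-increasing, with $\omega(1)=1$, and satisfy {\rm(\ref{weight})}. For distributions $c$ supported in $\Omega$ and smooth functions $f$ on $U$,
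\[
\|c\|_{H^{-4}}\le C\|c\|_\omega,\qquad|\hat c(\xi)|\le C(1+|\xi|)^4\|c\|_{H^{-4}},\qquad\|fc\|_\omega\le C\|f\|_{C^{12}(U)}\|c\|_\omega .
\]
The constants depend only on $\Omega$, $U$ and the constant in {\rm(\ref{weight})}.
\end{lemma}

\paragraph{Proof:}
The first bound holds because $\omega(\xi)\ge C^{-1}(1+|\xi|)^{-8}$. The second follows by testing $c$ against $e^{-ix\cdot\xi}$ times a fixed cutoff. Since $|\xi|^{-6}$ is locally integrable, these two arguments also show that replacing $\omega$ by $\omega_1=\min(\omega,1)$ gives an equivalent norm. By (\ref{weight}), $\omega_1(\xi+\eta)\le C(1+|\eta|)^8\omega_1(\xi)$. After cutting $f$ off inside $U$, Young's inequality bounds its multiplier norm by $C\int|\hat f(\eta)|(1+|\eta|)^4\dd\eta\le C\|f\|_{C^{12}(U)}$. \hfill$\square$

\medskip
Decrease the constant $\gamma$ of Lemma \ref{models}, once and for all, so that
\begin{equation}\label{small}
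\frac\gamma2\sum_j\frac{\chi_j(x)^2}{G(2^j)}\le\frac1{G(x)}\qquad\mbox{for all }T,\ r\mbox{ and }x.
\end{equation}
This is possible because $G(\rho/2)\le CG(\rho)$.

\paragraph{Step 1: a fixed ball.}
\emph{Let $\mathcal B$ be a ball centered at the origin. For large $T$, we have $R_K[c]\ge\frac\gamma2E_K[c]$ and $\|c/K\|_K\le C_{\mathcal B}\|c\|_K$ for all $c$ supported in $\mathcal B$.}

Let $K^\infty$ be the kernel (\ref{hid}), with weight $m_\infty(s)=h(s)/s$. Both $\hat K$ and $\hat K^\infty$ are comparable to $|\xi|^{-8}$ for $|\xi|\ge1$, and are at most $C|\xi|^{-6}$ for $|\xi|\le1$. By Lemma \ref{mult}, both $\|c\|_K$ and $\|c\|_{K^\infty}$ are comparable to $\|c\|_{H^{-4}}$ for $c$ supported in $\mathcal B$.

As $T\to\infty$, the ratio $m_T/m_\infty\le1$ tends to one uniformly on each interval $(0,s_0]$. By (\ref{mix}), the ratio $\hat K/\hat K^\infty\le1$ tends to one uniformly on each set $\{|\xi|\ge\delta\}$. The frequencies $|\xi|<\delta$ contribute $O(\delta)\|c\|_{H^{-4}}^2$ to either squared norm. Hence, for $c,c'$ supported in $\mathcal B$,
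\[
|\langle c,c'\rangle_K-\langle c,c'\rangle_{K^\infty}|\le o(1)\,\|c\|_{H^{-4}}\|c'\|_{H^{-4}} .
\]
Taking $c'=\delta_0$ shows that $K\to K^\infty$ in $H^4(\mathcal B)$. This space is a Banach algebra, since $4>7/2$, and it contains $1+|x|$. So $1/K\to1/K^\infty$ in $H^4(\mathcal B)$, and by duality also as multipliers of $H^{-4}$ distributions supported in $\mathcal B$. This proves the second assertion. It also shows that $R_K[c]-R_{K^\infty}[c]$ and $E_K[c]-E_{K^\infty}[c]$ are $o(1)\|c\|_{H^{-4}}^2$. Since $\|c\|_{H^{-4}}^2\le C_{\mathcal B}E_{K^\infty}[c]$, case (c) of Lemma \ref{models} gives the first assertion.

\paragraph{Step 2: all windows of a fixed length.}
\emph{Fix an integer $L\ge3$. For large $T$, we have $R_K[c]\ge\frac\gamma2E_K[c]$ for all $n\in\mathbb Z$ and all $c$ supported in the union of the supports of the $\zeta_j$ with $n\le j<n+L$, $j\ge0$.}

Suppose not. Then there is a sequence of counterexamples $(T,n,c)$ with $T\to\infty$; we suppress its index. By Step 1, $n\to\infty$. Rescale by $r=2^n$, so that $c$ is supported in $\Omega=\{1/2\le|x|\le2^L\}$, and normalize $\|c\|_\omega=1$. Then
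\[
F[c]:=a^{-1}\big(R_G[c]-\tfrac\gamma2\dot E_G[c]\big)<0 .
\]
Let $w=\big(2/G-\frac\gamma2\sum_j\chi_j^2/G(2^j)\big)^{1/2}$. By (\ref{small}), $w\ge G^{-1/2}$. With $D(f)=\|fc\|_\omega^2-\langle f^2c,c\rangle_\omega$, we have
\begin{equation}\label{F}
F[c]=\|wc\|_\omega^2-D(w)-\frac\gamma2\sum_j\frac{D(\chi_j)}{G(2^j)}-\frac1a\Big(\int{\rm d}c\Big)^2 .
\end{equation}
The sum runs over a fixed finite set of indices.

Pass to a subsequence along which $e^T/r\to z\in[0,\infty]$ and $b_T(\log r)\to b$. The function $b_T$ is $5/T$-Lipschitz, and $b=6$ if $z<\infty$. The ratio $m_T(rs)/m_T(r)$ therefore converges pointwise to
\[
s^{-b}\ \ (z=\infty),\qquad s^{-6}h(z/s)/h(z)\ \ (0<z<\infty),\qquad s^{-8}\ \ (z=0).
\]
It is dominated by $C\max(s^{-8},s^{-1})$. So $G$ and $w$ converge to positive limits $G_\infty$ and $w_\infty$, together with all derivatives, locally uniformly away from the origin. The weight $\omega$ converges as well:
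\begin{itemize}
\item If $z>0$, the ratio is dominated by $C\max(s^{-6},s^{-1})$. Then $G_\infty$ is a model of type (a) or (b), $a\to a_\infty=\hat G_\infty(1)$, and $\omega\to\omega_\infty=\hat G_\infty/a_\infty$ pointwise.
\item If $z=0$, then $a\to\infty$. All but a fraction $O(1/M)$ of the measure $s^6m_T(s)\dd s$ lies in $\{s\le Me^T\}$. By (\ref{mix}), $\omega\to\omega_\infty=1$ pointwise.
\end{itemize}
By Lemma \ref{mult}, we may also assume that $c$ converges weakly in $H^{-4}$ to a distribution $c_\infty$ supported in $\Omega$. The Fourier transforms then converge pointwise, and $\|c_\infty\|_{\omega_\infty}\le1$ by Fatou's lemma.

We claim that each term $D(f)$ in (\ref F) converges to the same expression formed from the limits. Cut $f$ off outside a fixed neighborhood of $\Omega$, so that it converges in $C_c^\infty$. Then
\[
D(f)=(2\pi)^{-14}\iint\big(\omega(\xi)-\omega(\eta)\big)\,\hat f(\xi-\eta)\,\hat c(\eta)\,\overline{\widehat{fc}(\xi)}\dd\xi\dd\eta .
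\]
On the region where $|\xi|>M$ and $|\xi-\eta|\le|\xi|/2$, the bounds (\ref{weight}) give
\[
|\omega(\xi)-\omega(\eta)|\le CM^{-1}|\xi-\eta|\,\omega(\xi)^{1/2}\omega(\eta)^{1/2}.
\]
By Young's inequality and Lemma \ref{mult}, this region contributes $O(1/M)$, both along the sequence and in the limit. On its complement, $1+|\xi|+|\eta|\le C_M(1+|\xi-\eta|)$. There Lemma \ref{mult} and the rapid decay of $\hat f$ bound the integrand by the integrable function
\[
C_M\big(1+|\xi|^{-6}+|\eta|^{-6}\big)(1+|\xi|+|\eta|)^{-20}.
\]
Dominated convergence, followed by $M\to\infty$, proves the claim.

If $c_\infty=0$, all terms of (\ref F) except the first tend to zero. But $1=\|c\|_\omega\le C\|wc\|_\omega$ by Lemma \ref{mult}. This contradicts $F[c]<0$.

If $c_\infty\ne0$, Fatou's lemma gives $\liminf F[c]\ge F_\infty[c_\infty]$, where $F_\infty$ is (\ref F) formed from the limits. For $z=0$ the terms $D$ vanish, and $F_\infty[c_\infty]=\|w_\infty c_\infty\|_{L^2}^2>0$. For $z>0$, the mollifications of $c_\infty$ converge to it in $\|\cdot\|_{\omega_\infty}$, and all the forms involved are continuous in this norm by Lemma \ref{mult}. So Lemma \ref{models} applies to $c_\infty$ and gives
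\[
F_\infty[c_\infty]\ge\frac\gamma{2a_\infty}\dot E_{G_\infty}[c_\infty]>0 .
\]
Both cases contradict $F[c]<0$.

\paragraph{Step 3: distant scales interact weakly.}
Let $c$ have compact support. Put $c_j=\zeta_jc$ and $e_j=\|c_j\|_K/K(2^j)^{1/2}$, so that $E_K[c]=\sum_je_j^2$. Let $R_K(\cdot,\cdot)$ be the symmetric bilinear form of $R_K$. We show that, for large $T$,
\begin{equation}\label{off}
|R_K(c_i,c_j)|\le C\,2^{-|i-j|}e_ie_j ,
\end{equation}
with a constant that does not involve $L$.

Put $c_j'=K(2^j)c_j/K$. Then $\|c_j'\|_K\le C\|c_j\|_K$. For $j\ge1$ this follows from (\ref{symbol}) and Lemma \ref{mult} with $r=2^j$, and for $j=0$ from Step 1. Since $a$ is bounded below, Lemma \ref{mult} also shows that the images of $c_j$ and $c_j'$ under $x\mapsto2^{-j}x$ have $H^{-4}$ norm at most $Ce_j$. In particular $|\int{\rm d}c_j|\le Ce_j$. For $|i-j|\le3$, the bound (\ref{off}) now follows from Cauchy-Schwarz.

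For $i\le j-4$, write
\[
R_K(c_i,c_j)=\iint\Big[\frac{K(x-y)}{K(x)}-1\Big]\dd c_j(x)\dd c_i(y)+\iint\frac{K(x-y)}{K(2^i)}\dd c_j(x)\dd c_i'(y).
\]
On the supports, $|y|\le|x|/4$. Regard the two integrands as functions of $(2^{-j}x,2^{-i}y)$ on a fixed neighborhood of the rescaled supports. By (\ref{symbol}) and the bound $K(2^j)\le C2^{i-j}K(2^i)$, they and their derivatives up to order $8$ are $O(2^{i-j})$. After a cutoff, their norms in $H^4\otimes H^4$ are therefore $O(2^{i-j})$. Pairing with the two $H^{-4}$ bounds gives (\ref{off}).

\paragraph{Step 4: joining the windows.}
Put $c_j=0$ for $j<0$, and $c^{(n)}=\sum_{n\le j<n+L}c_j$ for $n\in\mathbb Z$. A pair $(i,j)$ belongs to exactly $\max(L-|i-j|,0)$ windows. By (\ref{off}),
\[
\Big|L\,R_K[c]-\sum_nR_K[c^{(n)}]\Big|\le C\sum_{i,j}|i-j|\,2^{-|i-j|}e_ie_j\le C_1E_K[c],
\]
where $C_1$ depends on neither $L$ nor $T$. If $n<j<n+L-1$, then $\zeta_jc^{(n)}=c_j$. Hence $\sum_nE_K[c^{(n)}]\ge(L-2)E_K[c]$, and Step 2 gives
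\[
L\,R_K[c]\ \ge\ \Big(\frac\gamma2(L-2)-C_1\Big)E_K[c].
\]
Choose $L$ so that the factor on the right is positive. Then take $T$ large enough for Steps 2 and 3. Since $K$ has a positive Fourier transform, $E_K[c]>0$ for $c\ne0$. This proves Theorem \ref{exist}. \hfill$\square$

\end{document}
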